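# Active Learning of Almost Every Halfspace under Any Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Active learning of halfspaces is known to converge exponentially fast when the data distribution is uniform, log-concave or smooth. For arbitrary distributions, the known guarantees improve on passive learning only by an unquantified $o(1)$ factor. We show that no assumption on the distribution is needed once a null set of targets is excluded. For every distribution on $\mathbb{R}^d$ and almost every halfspace, $n$ labels eventually give error at most $2^{-0.9n/(d-1)}$. This exponent is within ten percent of the best possible for the uniform distribution. The learner is greedy volume splitting followed by a majority vote, and the analysis rests on the geometry of small caps of convex bodies. In each fixed dimension we also determine the optimal dependence on the measure of excluded targets, and the optimal Bayesian label complexity.

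## 1. Introduction

A pool-based active learner sees unlabeled points and pays for each label it chooses to reveal. Interest in this model comes largely from thresholds on the line. There, binary search reaches error $\epsilon$ with $O(\log(1/\epsilon))$ labels, whatever the distribution of the points, while a passive learner needs about $1/\epsilon$.

For halfspaces in higher dimension, such savings have been proved under assumptions on the data. Freund et al. (1997) obtain them when both the data and the target are nearly uniform on the sphere. Later work covers all targets under uniform data (Dasgupta et al., 2005; Balcan et al., 2007), log-concave data (Balcan and Long, 2013), and smooth problems (Friedman, 2009). The assumptions can be weakened or dropped if the learner may compare points (Kane et al., 2017) or synthesize new ones (Hopkins et al., 2020). With ordinary label queries, the following example of Dasgupta (2004) is the usual justification for them.

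**Example 1** *Place $m$ points on a circle in the plane. A line can cut off any one of them. Telling the all-positive labeling from the $m$ labelings with a single negative point therefore takes $m$ queries in the worst case.*

Balcan et al. (2010) observed that part of this cost is spent on certifying an answer that is already correct. Without that requirement, $o(1/\epsilon)$ labels suffice for each fixed target and distribution (see also Hanneke, 2012). They asked which learning problems admit exponential rates. Hanneke et al. (2024) characterize the classes that admit them for all distributions and *all* targets. Halfspaces are not among these classes, since copies of Example 1 can be nested inside one another.

The lines that cut off a single point in Example 1 are very special, however. This leaves a basic question:

> *Is the hardness of active learning of halfspaces caused by bad distributions, or only by rare targets? Can a single distribution be hard for a set of halfspaces of positive measure?*

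Existing average-case results do not answer it. For a target drawn from a known prior, Yang et al. (2011) prove a bound of $o(1/\epsilon)$. Logarithmic bounds are known when all realizable labelings of the pool are equally likely (Jamieson and Nowak, 2011; Kumar et al., 2020). That prior changes with the pool, and it can give negligible weight to a labeling induced by a constant fraction of all halfspaces. The CAL algorithm (Cohn et al., 1994), which queries each arriving point whose label is not yet implied, is slow on an open set of targets.

**Example 2** *In $\mathbb{R}^4$, put half of the mass uniformly on the circle $\{(1,u,0):\|u\|=1\}$ and half uniformly on the segment $\{(z,0,0,1):|z|\le1\}$. Take any target $w$ with $w_1>\|(w_2,w_3)\|$ and $|w_4|<w_1$. It labels the circle positively and has a threshold on the segment. As in Example 1, no point of the circle has its label implied by the other points, so CAL queries all of them. After $n$ labels it has seen only $O(n)$ points, and knows no more than a passive learner with $O(n)$ labels.*

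In this paper we show that rare targets are the only obstacle: under every distribution, almost every halfspace can be learned at an exponential rate.

We use the idea behind the ALuMA algorithm of Gonen, Sabato and Shalev-Shwartz (2011, 2013). ALuMA splits the volume of the version space greedily. It stops before the labels are determined and fills them in by a majority vote. Suppose that the true labeling occupies a fraction $P$ of the volume. Building on Golovin and Krause (2010), Gonen et al. show that the vote is correct after $O(\mathrm{OPT}\cdot\log(1/P))$ queries, where OPT is the optimal worst-case cost for the pool. This is a relative guarantee, and in Example 1 we have $\mathrm{OPT}=m$.

We prove that for most targets, on every pool, the vote is correct after $1.1\log_2(1/P)$ queries plus a term that does not depend on the pool. The reason is a dichotomy. Either some query splits the version space in a balanced way, or a constant fraction of the version space already agrees on the labels of the *entire* pool. The geometric tools are classical: Grünbaum's inequality, and the bound of Bárány and Larman (1988) on the union of the small caps of a convex body. Our contribution is their use in counting unbalanced queries, and the learning rates that follow.

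Section 2 defines the problem and Section 3 states the results. Section 4 gives the algorithm, Section 5 outlines its analysis, and Section 6 treats other classifiers and noisy labels. Full proofs are in the appendices.

## 2. Formal Problem Statement

Let $d\ge3$, and let $U$ be the uniform distribution on the unit ball $\mathbb{B}$ of $\mathbb{R}^d$. A vector $w$ defines the classifier $h_w(x)=\operatorname{sgn}\langle w,x\rangle$ on $\mathbb{R}^d\setminus\{0\}$, with $\operatorname{sgn}(0)=1$. The target is $w^*$. The letters $C$ and $c$ denote positive universal constants.

We first consider a finite pool $X$ of $m$ nonzero points, fixed independently of the target. A learner queries points of $X$ one at a time, and after $t$ answers it outputs a labeling $\hat y_t$ of $X$. Its cost $T$ is the least $t$ such that $\hat y_s$ agrees with $h_{w^*}$ on all of $X$ for every $s\ge t$. We compare $T$ with the information content of the true labeling,
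$$I_X(w^*)=\log_2\frac{1}{U(\{w: h_w=h_{w^*}\text{ on }X\})}.$$
At most $2\sum_{i<d}\binom{m-1}{i}\le2m^{d-1}$ labelings have positive volume (Cover, 1965). Hence for $w^*\sim U$,
$$\mathbb{E}[I_X]\le\log_2(2m^{d-1}),\qquad \mathbb{P}\big[I_X>\log_2(2m^{d-1}/\delta)\big]\le\delta. \tag{1}$$

In the statistical setting, the learner has a budget of $n$ labels and sees an i.i.d. sequence of points from an unknown distribution $D$ on $\mathbb{R}^d\setminus\{0\}$. It may query only points of this sequence. It returns a classifier $\hat h_n$, whose error is $\operatorname{err}(\hat h_n)=\mathbb{P}_{x\sim D}[\hat h_n(x)\ne h_{w^*}(x)]$.

## 3. Main results

Our basic guarantee holds for all pools, with no margin or general-position assumption.

**Theorem 1** *Let $X$ be any pool and let $\delta\in(0,1)$. With probability at least $1-\delta$ over $w^*\sim U$ and its own randomness, Alg. 1 has cost*
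$$T\le1.1\,I_X(w^*)+d^{Cd}\,\delta^{-(d-2)/2}.$$
*If $X$ has rational coordinates, the running time is polynomial in the encoding length of $X$ and in $\log(1/\delta)$.*

By Equation (1), about $1.1(d-1)\log_2m$ queries therefore label any sufficiently large pool. This answers the question of the introduction.

**Theorem 2** *There is a learner, depending only on $d$, with the following property. For every distribution $D$ and Lebesgue-almost every $w^*$, with probability one,*
$$\operatorname{err}(\hat h_n)\le2^{-0.9\,n/(d-1)}\quad\text{for all sufficiently large }n.$$

The null set of exceptional targets depends on $D$. The next theorem shows that both terms in Theorem 1 are needed, and that the exponent in Theorem 2 is nearly optimal.

**Theorem 3** *The following hold for all learners.*

1. *On every pool, with probability at least $1-\delta$ for $w^*\sim U$, we have $T+2\log_2(T+2)\ge I_X(w^*)-\log_2(1/\delta)$.*

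2. *For each $\delta\le c$ there is a pool on which any learner that makes at most $\frac12(c/\delta)^{(d-2)/2}-1$ queries errs with probability more than $\delta$, for $w^*\sim U$.*

3. *If $D$ is uniform on the sphere, then for almost every $w^*$, with probability one, $\operatorname{err}(\hat h_n)\ge2^{-n/(d-1)}/(2\pi n)$ for all sufficiently large $n$.*

Rare targets do dominate the *expected* error in the Bayesian model of Yang et al. (2011). For halfspaces with the uniform prior, we replace their $o(1/\epsilon)$ bound by the exact order.

**Theorem 4** *Fix $d\ge3$ and let $w^*\sim U$. For every $D$, expected error $\epsilon$ can be achieved with an expected number of labels $O(\epsilon^{-(1-2/d)})$. For some $D$, every learner needs $\Omega(\epsilon^{-(1-2/d)})$ as $\epsilon\to0$. The implied constants depend only on $d$.*

## 4. The algorithm

Let $V_t$ be the set of $w\in\mathbb{B}$ that agree with the first $t$ answers. It is the intersection of a convex cone with $\mathbb{B}$. For $x\in X$ and $y\in\{\pm1\}$, define
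$$V_{t,x}^y=\{w\in V_t:h_w(x)=y\},\qquad p_t(x)=\min_y\frac{U(V_{t,x}^y)}{U(V_t)},\qquad\beta_t=\max_{x\in X}p_t(x).$$
Thus $\beta_t$ measures the most balanced split available in round $t$.

Alg. 1 is ALuMA with minor changes. It uses more accurate volume estimates, ranks points by the smaller of their two volumes, and reads the majority vote off the same estimates.

---

**Algorithm 1** Greedy volume splitting with a majority vote

---

1. **Input:** a pool $X$, a label oracle, and $\delta$. Set $V_0=\mathbb{B}$.
2. **for** $t=0,1,2,\ldots$ **do**
3. &emsp; For all $x\in X$ and $y\in\{\pm1\}$, compute $\hat v_{x,y}$ within a factor of $1.02$ of $U(V_{t,x}^y)$.
4. &emsp; Output the labeling $\hat y_t(x)=\arg\max_y\hat v_{x,y}$.
5. &emsp; Select $x_t\in\arg\max_x\min_y\hat v_{x,y}$. If the maximum is zero, halt and keep $\hat y_t$.
6. &emsp; Query the label $y$ of $x_t$ and set $V_{t+1}=V_{t,x_t}^y$.
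7. **end for**

---

No point is queried twice, so there are at most $m$ queries. For a rational pool, linear programming decides whether $V_{t,x}^y$ has an interior, and if so finds a ball of polynomial encoding length inside it. The volume can then be estimated in randomized polynomial time (Kannan et al., 1997). We amplify so that all estimates are accurate with probability at least $1-\delta/4$.

## 5. Proof outline

Call round $t$ *balanced* if $\beta_t>0.35$. In such a round each answer has probability at least $1/3$, so the query yields more than $0.918$ bits on average. The total information received is at most $I_X(w^*)$. This gives the first term of Theorem 1.

It remains to bound the number of unbalanced rounds independently of the pool. Suppose that $\beta_t\le b\le0.35$. For each pool point, the hypotheses that give it the majority label form a convex set of relative volume at least $1-b$. A union bound says nothing about the intersection of these $m$ sets when $m>1/b$. Convexity gives two bounds that do not involve $m$ (Lemma 8):
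$$\mathbb{P}[\text{all majority labels are correct}\mid V_t]\ \ge\ \max\big\{(25d)^{-d},\ 1-3000\,d^5\,b^{2/d}\big\}.$$

We then divide the run into phases. A phase starts when $\beta_t\le b$, and it lasts until the majority labeling of that moment is refuted. Each phase has a fixed chance of never being refuted, so the number of phases has a geometric tail. Within a phase, queries remove only volume outside the majority labeling. For small $b$ this volume is of order $b^{2/d}$, so a phase has room for about $b^{2/d-1}$ queries with balance near $b$ (Lemma 9).

Finally, once $\beta_t$ falls to about $\delta^{d/2}$, the vote is correct with probability $1-\delta$. Summing over the scales of $b$ above this value gives the term $\delta^{-(d-2)/2}$.

## 6. Handling other classifiers and noisy labels

Since $D$ is arbitrary, our upper bounds apply after any finite-dimensional feature map. In particular, almost every affine halfspace, and almost every polynomial threshold function of a given degree, is learned at an exponential rate under every distribution.

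The analysis also extends to queries with more than two answers.

**Theorem 5** *Suppose that each pool item has finitely many possible answers, and that the vectors $w$ giving each answer form a convex cone, up to a null set. Then the bound on $T$ in Theorem 1 is achievable with $1.7$ in place of $1.1$. For $K$-class linear classifiers on $\mathbb{R}^p$, with $d=Kp$, Theorem 2 holds with the bound $2^{-n/(2d)}$.*

Bounded noise costs a logarithmic factor in the exponent, even though each point can be labeled only once.

**Theorem 6** *Suppose that labels are flipped independently, with probabilities that may depend on the point and on $w^*$ but are at most a known $\eta<1/2$. Then Theorem 2 holds, for a learner that also depends on $\eta$, with the bound $2^{-(1-2\eta)^2n/(7d\ln n)}$.*

## 7. Discussion

For almost every halfspace, no distribution is asymptotically much harder than the uniform one. The guarantee is asymptotic in an essential way: by Theorem 3, the number of labels needed before it takes effect can be exponential in $d$.

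Several gaps remain. Our additive term has a factor $d^{O(d)}$, while the lower bound is only singly exponential in $d$. We do not know whether the constant $1.1$ can be brought down to $1+o(1)$, or whether the logarithm in Theorem 6 is necessary. It would also be interesting to know which classes with non-convex version spaces are exponentially learnable for almost every parameter.

# References

M.-F. Balcan, A. Broder, and T. Zhang. Margin based active learning. In *COLT*, 2007.

M.-F. Balcan, S. Hanneke, and J. Wortman Vaughan. The true sample complexity of active learning. *Machine Learning*, 80:111–139, 2010.

M.-F. Balcan and P. M. Long. Active and passive learning of linear separators under log-concave distributions. In *COLT*, 2013.

I. Bárány and D. G. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 35:274–291, 1988.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36:929–965, 1989.

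D. Cohn, L. Atlas, and R. Ladner. Improving generalization with active learning. *Machine Learning*, 15:201–221, 1994.

T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, 14:326–334, 1965.

S. Dasgupta. Analysis of a greedy active learning strategy. In *NIPS*, 2004.

S. Dasgupta, A. Kalai, and C. Monteleoni. Analysis of perceptron-based active learning. In *COLT*, 2005.

L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

Y. Freund, H. S. Seung, E. Shamir, and N. Tishby. Selective sampling using the query by committee algorithm. *Machine Learning*, 28:133–168, 1997.

E. Friedman. Active learning for smooth problems. In *COLT*, 2009.

D. Golovin and A. Krause. Adaptive submodularity: A new approach to active learning and stochastic optimization. In *COLT*, 2010.

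A. Gonen, S. Sabato, and S. Shalev-Shwartz. Active learning of halfspaces under a margin assumption. arXiv preprint, 2011.

A. Gonen, S. Sabato, and S. Shalev-Shwartz. Efficient active learning of halfspaces: An aggressive approach. *JMLR*, 14, 2013.

H. Groemer. On the mean value of the volume of a random polytope in a convex set. *Archiv der Mathematik*, 25:86–90, 1974.

B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 10:1257–1261, 1960.

S. Hanneke. Activized learning: Transforming passive to active with improved label complexity. *JMLR*, 13, 2012.

S. Hanneke, A. Karbasi, S. Moran, and G. Velegkas. Universal rates for active learning. In *NeurIPS*, 2024.

M. Hopkins, D. M. Kane, S. Lovett, and G. Mahajan. Point location and active learning: Learning halfspaces almost optimally. In *FOCS*, 2020.

K. Jamieson and R. Nowak. Active ranking using pairwise comparisons. In *NIPS*, 2011.

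D. M. Kane, S. Lovett, S. Moran, and J. Zhang. Active classification with comparison queries. In *FOCS*, 2017.

R. Kannan, L. Lovász, and M. Simonovits. Random walks and an $O^*(n^5)$ volume algorithm for convex bodies. *Random Structures and Algorithms*, 11:1–50, 1997.

S. R. Kulkarni, S. K. Mitter, and J. N. Tsitsiklis. Active learning using arbitrary binary valued queries. *Machine Learning*, 11:23–35, 1993.

A. Kumar, A. Singla, Y. Yue, and Y. Chen. Average-case complexity of teaching convex polytopes via halfspace queries. arXiv:2006.14677, 2020.

L. Yang, S. Hanneke, and J. Carbonell. The sample complexity of self-verifying Bayesian active learning. In *AISTATS*, 2011.

# Appendix A. Analysis of the Algorithm

This appendix proves Theorem 1. The running time was bounded in Section 4.

We analyze the process in which any inaccurate volume estimate is replaced by the true volume. It coincides with Alg. 1 with probability at least $1-\delta/4$. Its choices depend on $w^*$ only through the answers, so given the history, $w^*$ is uniform on $V_t$. Write $q_t=p_t(x_t)$. Since $1.02^2<1.05$,
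$$q_t\ge\beta_t/1.05. \tag{2}$$

## A.1 Large Convex Sets Have a Large Intersection

We use two classical results.

- (Grünbaum, 1960.) A closed halfspace that contains the centroid of a convex body contains at least a $1/e$ fraction of its volume.
- (Groemer, 1974.) Let $N\ge k+1$. Among convex bodies in $\mathbb{R}^k$ of a given volume, the ball minimizes the expected volume of the convex hull of $N$ independent uniform points.

The next lemma is the bound of Bárány and Larman (1988). We follow their route through random polytopes and keep track of the dependence on the dimension.

**Lemma 7** *Let $\nu$ be uniform on a convex body in $\mathbb{R}^k$, where $k\ge2$. Let $b>0$, and let $R_1,\ldots,R_m$ be convex sets with $\nu(R_i)\ge1-b$. Then*
$$1-\nu\Big(\bigcap_iR_i\Big)\le128\,k\,b^{2/(k+1)}.$$

**Proof** If $b>1/(2k+2)$, the right side exceeds one. Otherwise let $N=\lfloor1/(2b)\rfloor$, so that $N\ge k+1$ and $N\ge1/(4b)$. Draw $z,z_1,\ldots,z_N$ independently from $\nu$, and let $Q$ be the convex hull of $z_1,\ldots,z_N$.

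Fix $z$ outside some $R_i$. With probability at least $1-Nb\ge1/2$, all the $z_j$ lie in $R_i$, and then $z\notin Q$. Therefore
$$1-\nu\Big(\bigcap_iR_i\Big)\le2\,\mathbb{P}[z\notin Q].$$
By Groemer's theorem it suffices to bound this probability for the unit ball.

Condition on $z$, and rotate so that $z=(1-s)e_1$. The cylinder
$$\big\{z+(r,u):|r|\le s/2,\ \|u\|\le\sqrt{s/2}\big\}$$
lies in the ball, because $(1-s/2)^2+s/2\le1$. The volume of the unit $k$-ball is at most twice that of the unit $(k-1)$-ball, so the cylinder has measure at least $(s/2)^{(k+1)/2}$. By symmetry, each of the $2^k$ orthants with apex $z$ has measure at least $(s/8)^{(k+1)/2}$.

If every orthant contains some $z_j$, then no hyperplane strictly separates $z$ from $Q$, so $z\in Q$. Put $s_0=8(k/N)^{2/(k+1)}$. For $s\ge s_0$,
$$\mathbb{P}[z\notin Q\mid s]\le2^k\exp\big(-k(s/s_0)^{(k+1)/2}\big)\le\exp\big(-k(s/s_0-1)\big).$$
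The density of $s$ is at most $k$. Integrating gives
$$\mathbb{P}[z\notin Q]\le k(s_0+s_0/k)\le16k\,(4kb)^{2/(k+1)}\le64\,k\,b^{2/(k+1)},$$
where we used $(4k)^{2/(k+1)}\le4$ for $k\ge2$. ∎

Version spaces are cones, so their effective dimension is $d-1$. Set $A=3000\,d^5$.

**Lemma 8** *Let $V$ be the intersection of $\mathbb{B}$ with a convex cone, with $U(V)>0$, and let $\mu$ be uniform on $V$. Let $b>0$, let $R_1,\ldots,R_m$ be convex cones with $\mu(R_i)\ge1-b$, and let $G=\bigcap_iR_i$. Then:*

1. *$\mu(G)\ge1-Ab^{2/d}$.*
2. *If $b\le0.35$, then $\mu(G)\ge(25d)^{-d}$.*

**Proof** For item 1, project radially onto the boundary of $[-1,1]^d$. On each facet, the image of $U$ has density proportional to $\|z\|^{-d}$. Divide each facet into cubes of side $1/d^2$. This gives $M=2d(2d^2)^{d-1}\le(2d^2)^d$ cubes. Each has diameter at most $1/d$, and $\|z\|\ge1$ on it. Hence the density varies on each cube by a factor of at most $(1+1/d)^d\le e$.

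The image of $V$ meets the $j$th cube in a convex set $K_j$. Let $\mu_j$ be its mass under the image of $\mu$, and discard the sets with $\mu_j=0$. Let $\nu_j$ be uniform on $K_j$. By the density bound, $1-\nu_j(R_i)\le eb/\mu_j$ for every $i$. Apply Lemma 7 with $k=d-1$ to each $K_j$, and use the density bound again:
$$1-\mu(G)\le\sum_je\mu_j\cdot128d\Big(\frac{eb}{\mu_j}\Big)^{2/d}\le128\,e^{5/3}d\,b^{2/d}\sum_j\mu_j^{1-2/d}.$$
By concavity, the last sum is at most $M^{2/d}\le4d^4$. Item 1 follows since $512\,e^{5/3}<3000$.

For item 2, let $\bar w$ be the centroid of $V$ and let $\lambda=1/(25d)$. Take any $v\in V$ and put $w=(1-\lambda)\bar w+\lambda v$. This point is the centroid of $(1-\lambda)V+\lambda v$, which is a subset of $V$. By Grünbaum's inequality, every closed halfspace containing $w$ has $\mu$-measure at least
$$(1-\lambda)^d/e\ge0.96/e>0.35.$$
If $w\notin R_i$, then the interior of some such halfspace is disjoint from $R_i$, contradicting $\mu(R_i)\ge0.65$. Thus $G$ contains $(1-\lambda)\bar w+\lambda V$, whose measure is $\lambda^d$. ∎

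## A.2 Unbalanced Rounds Are Few

Define
$$b_0=0.35,\quad\rho_0=1-(25d)^{-d},\qquad b_j=(2^{-j}/A)^{d/2},\quad\rho_j=2^{-j}\quad(j\ge1).$$
If $\beta_t\le b_j$, then Lemma 8 shows that the exact majority labeling of $V_t$ is wrong somewhere on $X$ with conditional probability at most $\rho_j$.

For each $j$ separately, we mark off disjoint intervals of rounds, called *$j$-phases*. A $j$-phase starts at the first round $\tau$, after all earlier $j$-phases, with $\beta_\tau\le b_j$. Its *candidate* is the exact majority labeling of $V_\tau$. The phase ends with the first round whose answer contradicts the candidate, or when the algorithm halts. Every round with $\beta_t\le b_j$ belongs to a $j$-phase.

Let $F_j$ be the number of $j$-phases, and let $N_j$ be the number of rounds with $b_{j+1}<\beta_t\le b_j$. Put $a=(d-2)/2$ and $B=2d\ln(25d)\,(2A)^{d/2}$.

**Lemma 9** *For all integers $j,r\ge0$, we have $\mathbb{P}[F_j>r]\le\rho_j^r$ and $N_j\le B\,2^{ja}F_j$.*

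**Proof** A phase can be followed by another only if its candidate is wrong. Given the history at its start, this has probability at most $\rho_j$. The first claim follows by induction on $r$.

Now consider a phase that starts at $\tau$, and let $G$ be the set of hypotheses in $V_\tau$ that induce its candidate. For a query round $t$ of the phase, let $V_t'$ be the part of $V_t$ that agrees with the candidate on $x_t$. Then $G\subseteq V_t'$ and $U(V_t')\le(1-q_t)U(V_t)$. Moreover, $V_{t+1}=V_t'$ in all these rounds except possibly the last. Taking the product over the query rounds of the phase,
$$1-\rho_j\le\frac{U(G)}{U(V_\tau)}\le\prod_t(1-q_t),\qquad\text{so}\qquad\sum_tq_t\le\ln\frac1{1-\rho_j}.$$
The right side equals $d\ln(25d)$ for $j=0$, and it is at most $2^{1-j}$ for $j\ge1$. By Equation (2), each round counted in $N_j$ has $q_t\ge b_{j+1}/1.05$. Since $1/b_{j+1}=(2A)^{d/2}2^{jd/2}$, a phase contains at most $B\,2^{ja}$ such rounds. ∎

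## A.3 Balanced Rounds Are Informative

Let $N_{\rm bal}$ be the number of rounds with $\beta_t>0.35$.

**Lemma 10** *We have $\mathbb{E}[N_{\rm bal}]\le1.1\,\mathbb{E}[I_X]$. With probability at least $1-\delta/4$,*
$$N_{\rm bal}\le1.1\,I_X+18\ln(4/\delta).$$

**Proof** Let $Z_t=\log_2(U(V_t)/U(V_{t+1}))\ge0$. Every version space contains all hypotheses that induce the true labeling, so $\sum_tZ_t\le I_X$.

In a balanced round, $q_t\in[1/3,1/2]$ by Equation (2). Given the history, $Z_t$ then lies in $[\log_2(3/2),\log_23]$, an interval of length one. Its conditional mean is the binary entropy of $q_t$, which exceeds $0.918$. This proves the first claim.

With $\lambda=0.064$, Hoeffding's lemma gives, in each balanced round,
$$\mathbb{E}\big[e^{\lambda(0.91-Z_t)}\mid\text{history}\big]\le e^{-0.008\lambda+\lambda^2/8}=1.$$
There are at most $m$ queries, so iterating yields $\mathbb{E}[e^{\lambda(0.91N_{\rm bal}-I_X)}]\le1$. The second claim follows from Markov's inequality. ∎

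**Proof of Theorem 1** Let $J=\lceil\log_2(8/\delta)\rceil$, and let $\tau$ be the start of the first $J$-phase. It exists because $\beta_t=0$ when the algorithm halts. Consider the following events.

1. The high-probability bound of Lemma 10 holds. This fails with probability at most $\delta/4$.
2. $F_0\le\lceil(25d)^d\ln(4/\delta)\rceil$. By Lemma 9, this fails with probability at most $\delta/4$.
3. $F_j\le2(J-j)+1$ for all $1\le j<J$. For one $j$, the failure probability is at most $2^{-j(2(J-j)+1)}\le2^{-J}2^{-(J-j)}$. The sum over $j$ is at most $\delta/8$.
4. The candidate of the first $J$-phase is correct. This fails with probability at most $2^{-J}\le\delta/8$.

With probability at least $1-\delta$, all four events hold and all volume estimates are accurate.

In that case the true labeling occupies at least $7/8$ of $V_\tau$, and hence of every later version space. So $\hat y_t$ is correct for all $t\ge\tau$, and
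$$T\le\tau\le N_{\rm bal}+N_0+\sum_{j=1}^{J-1}N_j.$$
Since $a\ge1/2$ and $2^J\le16/\delta$, Lemma 9 gives
$$\sum_{j=1}^{J-1}N_j\le B\,2^{Ja}\sum_{i\ge1}(2i+1)2^{-i/2}\le19B\,(16/\delta)^a.$$
Finally, $N_0\le BF_0$, $B=d^{O(d)}$, and $\ln(4/\delta)\le2\delta^{-1/2}\le2\delta^{-a}$. Adding the three bounds proves the theorem. ∎

# Appendix B. Learning Rates

In this appendix the learners use exact volumes.

**Proof of Theorem 2** For $i\ge2$, let $m_i=2^{i^d}$ and
$$n_i=\Big\lceil1.1\log_2\big(2i^2m_i^{d-1}\big)+d^{Cd}\,i^{d-2}\Big\rceil=(1.1+o(1))(d-1)\,i^d.$$
Given a budget $n$, the learner takes the largest $i$ with $n_i\le n$. It runs Alg. 1 on the first $m_i$ points for at most $n_i$ queries, and returns a halfspace consistent with the resulting labeling. If there is no such $i$ or no such halfspace, its output is arbitrary.

Draw $w^*\sim U$ independently of the data. Apply Theorem 1 and Equation (1) conditionally on the pool, with $\delta=i^{-2}$. The labeling at stage $i$ is wrong with probability at most $2i^{-2}$. By the bound of Blumer et al. (1989), except with probability $i^{-2}$, every halfspace that agrees with the target on the pool has error at most $C(d\ln m_i+\ln i)/m_i$.

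These probabilities are summable. By the Borel–Cantelli lemma, almost surely the error at stage $i$ is at most $2^{-(1-o(1))i^d}$. Since $n<n_{i+1}=(1.1+o(1))(d-1)i^d$ and $1/1.1>0.9$, the claimed bound holds for all large $n$, almost surely in the pair of target and data. By Fubini's theorem, for almost every $w^*$ it holds almost surely in the data. ∎

**Proof of the upper bound in Theorem 4** Draw a pool of $m=\lceil Cd/\epsilon^2\rceil$ points. Run Alg. 1 until $\beta_t\le\epsilon/4$, and return a uniform $w\in V_t$. Given the history, $w$ and $w^*$ are independent and uniform on $V_t$. They disagree on each pool point with probability at most $2\beta_t\le\epsilon/2$.

The sets on which two halfspaces disagree form a class of VC dimension $O(d)$. The expected maximal gap between their empirical and true probabilities is therefore $O(\sqrt{d/m})\le\epsilon/2$ (Devroye and Lugosi, 2001). So the expected error is at most $\epsilon$.

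By Lemma 10 and Equation (1), $\mathbb{E}[N_{\rm bal}]=O(d\log m)$. By Lemma 9, $\mathbb{E}[N_j]\le B2^{ja}/(1-\rho_j)$. Only levels with $b_j>\epsilon/4$ contribute before the learner stops, and these satisfy $2^{ja}\le(4/\epsilon)^{1-2/d}$. Summing the geometric series completes the proof. ∎

**Proof of Theorem 5** Let $p_t(x)$ be one minus the conditional probability of the most likely answer to $x$. Query a maximizer of $p_t$, and output the most likely answer for each item.

Lemma 8 was stated for general convex cones. The proof of Lemma 9 uses, in addition, only that every answer retains at most a $1-q_t$ fraction of the volume. So both apply unchanged. In place of Lemma 10, note that each balanced round multiplies the volume by at most $0.65$. Hence $N_{\rm bal}\le I_X/\log_2(1/0.65)\le1.7\,I_X$.

For a $K$-class classifier $x\mapsto\arg\max_y\langle w_y,x\rangle$, each answer is defined by homogeneous linear inequalities in $w$. The labeling of a pool is determined by the signs of at most $mK^2$ linear forms, so Equation (1) holds with $mK^2$ in place of $m$. The disagreement sets are Boolean combinations of at most $2K^2$ halfspaces, so their VC dimension is finite. The proof of Theorem 2 now applies with $n_i=(1.7+o(1))(d-1)i^d$. ∎

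**Proof of Theorem 6** We simulate stage $i$ of the noiseless learner. Let $k_i=\lceil6\ln(n_i)/(1-2\eta)^2\rceil$ and $\alpha_i=1/(i^2m_i)$. To answer a query on $x$, take the next $k_i$ unused points after the pool whose angle with $x$ is less than $\alpha_i$, and return the majority of their labels. Almost surely every pool point lies in the support of $D$, so such points exist.

The targets that are not constant on one such angular neighborhood have $U$-measure $O(\sqrt d\,\alpha_i)$. The total over the pool is $O(\sqrt d/i^2)$, which is summable. Thus for almost every target, almost surely, the target is constant on all these neighborhoods once $i$ is large. This statement does not involve the noise.

When it holds, Hoeffding's inequality bounds the probability of a wrong majority by $\exp(-k_i(1-2\eta)^2/2)\le n_i^{-3}$. Since $\sum_in_i^{-2}<\infty$, the simulation is almost surely exact for all large $i$.

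Stage $i$ now costs $n_ik_i$ labels, and the ratio of consecutive costs tends to one. The largest stage affordable with budget $n$ therefore has
$$i^d\ge(1-o(1))\,\frac{(1-2\eta)^2\,n}{6.6\,(d-1)\ln n}.$$
Its error is at most $2^{-(1-o(1))i^d}$, which gives the claim. ∎

# Appendix C. Lower Bounds

On the sphere $S^k$, a cap of angular radius $\alpha$ has normalized measure at most $\alpha^k$. For $\alpha\le1$, its measure is at least $c_k\alpha^k$, where $c_k>0$ depends only on $k$.

Items 1 and 3 of Theorem 3 are counting arguments in the manner of Kulkarni et al. (1993).

**Proof of Theorem 3, item 1** Fix the learner's randomness. There are at most $2^t$ possible values of $\hat y_t$. Hence the probability that $\hat y_t$ is correct while $I_X>t+2\log_2(t+2)+\log_2(1/\delta)$ is at most $\delta/(t+2)^2$. The sum over $t\ge0$ is less than $\delta$. ∎

**Proof of Theorem 3, item 3** Fix the unlabeled data and the learner's randomness. There are at most $2^n$ possible outputs. The targets within error $\epsilon$ of one output are pairwise within angle $2\pi\epsilon$, so their measure is at most $(2\pi\epsilon)^{d-1}$. For $\epsilon=2^{-n/(d-1)}/(2\pi n)$, the probability of achieving error at most $\epsilon$ is thus at most $n^{-(d-1)}\le n^{-2}$. The Borel–Cantelli lemma and Fubini's theorem complete the proof. ∎

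The two remaining bounds use a higher-dimensional form of Example 1. For $u\in S^{d-2}$, let $x_u=(\sqrt d,-u)$. Only the direction of the target matters, so we may take $w^*=(w_0,w')$ to be a standard Gaussian vector. Put $r=\sqrt d\,w_0/\|w'\|$ and $v=w'/\|w'\|$. Then $v$ is uniform on $S^{d-2}$ and independent of $r$, and
$$x_u\text{ is negative}\iff\langle u,v\rangle>r.$$

The ratio $\|w'\|/\sqrt d$ lies in $[1/2,2]$ with probability bounded below by a universal constant. Hence the density of $r$ on $[0,2]$ is at least a universal $c_0>0$. For $\alpha\le1/2$, let $E_\alpha$ be the event $\cos2\alpha\le r<\cos\alpha$. Then $\mathbb{P}[E_\alpha]\ge c_0\alpha^2$. On $E_\alpha$, the point $x_u$ is negative if $u$ is within angle $\alpha$ of $v$, and positive if the angle exceeds $2\alpha$.

**Proof of Theorem 3, item 2** Let $c=c_0/16$ and $\alpha^2=4\delta/c_0$, so that $\alpha\le1/2$. The pool consists of the points $x_u$ for $u$ in a finite angular $\alpha$-net of $S^{d-2}$. On $E_\alpha$ it contains a negative point.

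Fix the randomness of a learner that makes at most $n$ queries, and consider its run when all answers are positive. Let $S$ consist of the points it queries, together with one point that it labels negative, if there is any.

Suppose that $E_\alpha$ holds, and that $v$ is at angle more than $2\alpha$ from $u$ for every $x_u\in S$. Then the learner follows this run. Its output is wrong, because it is either all positive or negative on a positive point. If
$$n+1\le\tfrac12(2\alpha)^{-(d-2)}=\tfrac12(c/\delta)^{(d-2)/2},$$
this happens with probability at least $c_0\alpha^2/2=2\delta$. ∎

**Proof of the lower bound in Theorem 4** Let $D$ be the law of $x_u$ for a uniform $u$. Let $\alpha\le1/2$, and let $\sigma\ge c_{d-2}\alpha^{d-2}$ be the measure of a cap of radius $\alpha$. Suppose that the expected number of queries is at most $\frac{c_0}4(2\alpha)^{-(d-2)}$.

Targets with $r>1$ have probability at least $c_0$, and they give only positive answers. By Markov's inequality, with probability at least $1/2$ over the unlabeled data and the learner's randomness, the all-positive run makes at most $\frac12(2\alpha)^{-(d-2)}$ queries. Fix such a choice, and let $g$ be the output of that run. There are two cases.

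- If $g$ is negative on a set of mass at least $\sigma/2$, then the targets with $r>1$ contribute at least $c_0\sigma/2$ to the expected error.
- Otherwise, with probability at least $c_0\alpha^2/2$, the event $E_\alpha$ holds and all answers are positive. The output is then $g$, and its error is at least $\sigma/2$.

The overall expected error is therefore at least $c_0\alpha^2\sigma/8\ge c_0c_{d-2}\alpha^d/8$. For small $\epsilon$, choose $\alpha$ so that the last expression equals $2\epsilon$. Any learner with expected error at most $\epsilon$ must then make more than $\frac{c_0}4(2\alpha)^{-(d-2)}=\Omega(\epsilon^{-(1-2/d)})$ queries in expectation. ∎
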